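# How Far Greedy Selection of Diverse TSP Tours Can Be Improved: A Logarithmic Gain and a Matching Lower Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Lo, Wang, Chen and Yang approach the Diverse Traveling Salesman Problem by sampling a pool of tours and greedily selecting $k$ of them. They ask whether the factor two of this selection can be improved, and they propose measuring the output against the best $\beta k$ tours. We determine, to the right order, what selection from an explicit pool can gain from this weaker benchmark.

Fix a rational $s\in(0,1)$, and suppose the pool contains $\beta k$ tours that pairwise share at most a fraction $s$ of their edges. For large constant $\beta$, the worst-case overlap of greedy selection is $\sqrt s+\Theta(1/\beta)$. We give a polynomial-time rule with overlap $\sqrt s+O(1/(\beta\log\beta))$, and prove that this order is optimal unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The lower bound holds on Euclidean instances at every cost tolerance $c>1$. Under the same assumption, the factor two cannot be improved for any constant $\beta$. The main step is a tight $\Omega(m/\log m)$ hardness of approximation, under randomized reductions, for placing non-attacking rooks on a subset of an $m$-dimensional grid.

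## 1 Introduction

The Diverse Traveling Salesman Problem (D-TSP) asks for $k$ near-optimal tours whose smallest pairwise Jaccard distance is as large as possible. Lo et al. [18] split it into a sampling stage and a selection stage, and concentrate on the first. For the second they use the greedy rule, which loses a factor two. They leave open whether this constant is optimal on tours. Their second end-to-end guarantee compares the output with the best $\beta k$ tours and still loses the same factor.

We study the selection stage under this benchmark. Greedy selection turns out to be improvable, by a logarithmic factor in the benchmark and, under a standard assumption, by no more.

**Contributions.** Let the pool contain $\beta k$ tours of pairwise overlap at most $s$, where $s\in(0,1)$ is a fixed rational. Hidden constants may depend on $s$.

- **We find the exact worst case of greedy selection**, with arbitrary tie-breaking. It is $\sqrt s+\Theta(1/\beta)$ (Proposition 4.1).
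- **A polynomial-time rule achieves $\sqrt s+O(1/(\beta\log\beta))$** for large $\beta$ (Theorem 4.3).
- **Our main result is a matching lower bound.** Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, every polynomial-time rule has worst-case overlap $\sqrt s+\Omega(1/(\beta\log\beta))$ (Theorem 4.5). It follows from a tight hardness theorem for rook placement (Theorem 4.4).
- **The question of [18] has a negative answer** for every constant $\beta$, under the same assumption. For $\beta=1$, their refined bound $(1+3J^*)/(3+J^*)$ on the Jaccard index is exactly optimal for rational $J^*\in[1/5,1)$, unless $\mathrm P=\mathrm{NP}$ (Corollary 4.6).

All results concern worst-case pools given as explicit lists.

## 2 Related Work

**Dispersion.** The factor two for greedy max-min dispersion, and its optimality in general metrics, appear in Ravi, Rosenkrantz and Tayi [21]. Proposition 4.1 combines their argument with the Johnson bound [14].

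**Packing.** The case $s=0$ is set packing. For $m$-dimensional matching, Hazan, Safra and Schwartz [13] proved hardness $\Omega(m/\log m)$. Lee, Svensson and Thiery [16] raised it to $m/(12+\varepsilon)$, and a recent preprint [23] to $m/(4+\varepsilon)$, both under randomized reductions. In those instances two words conflict when they agree in one coordinate. We need words that conflict only when they agree in *all but one* coordinate.

That problem is rook placement, or planar $m$-dimensional matching. It is NP-hard [5] and APX-hard [11] for $m=3$. We know of no published hardness factor that grows with $m$. It is a matching problem on a blown-up hypergraph in the sense of Guruswami and Sandeep [10], who ask whether such problems are easier than set packing. They record hardness $\Omega(m/\log^2m)$ for the much larger class of linear hypergraphs. Theorem 4.4 answers their question for $(m-1)$-blown-up hypergraphs.

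**Techniques.** Our algorithm uses the sparsification argument of Ajtai, Komlós and Szemerédi [1] and Shearer's bound [24]. The labels in our reduction adapt the random gadget of [13]. The analysis uses weak regularity [9] in the boosting form of [26], random greedy matching [25, 4], and entropy counting of matchings [20, 17, 19]. The last two are combined in a related way by Kwan [15].

## 3 Problem Definition

### 3.1 Tours and overlap

As in [18], a tour $\pi$ on $n$ cities is identified with its edge set $E_\pi$, and $\Omega_c$ is the set of tours costing at most $c$ times the optimum. The *overlap* of two tours is $\sigma(\pi,\pi')=|E_\pi\cap E_{\pi'}|/n$.

For a set $\Pi$ of tours, $\sigma(\Pi)$ is the largest overlap of two distinct members. The largest Jaccard index and smallest Jaccard distance in $\Pi$ are

$$J(\Pi)=\frac{\sigma(\Pi)}{2-\sigma(\Pi)},\qquad D(\Pi)=\frac{2(1-\sigma(\Pi))}{2-\sigma(\Pi)}.\tag{1}$$

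We write $D_k^*(\mathcal P)$ for the largest $D(\Pi)$ over $k$-subsets of a pool $\mathcal P$.

**Definition 3.1 (Selection).** Let $\beta\ge1$ be an integer. A selection rule receives a pool $\mathcal P\subseteq\Omega_c$ and an integer $k\ge2$. It *achieves $b$ at $(s,\beta)$* if it returns $k$ tours with $\sigma(\Pi)\le b$ whenever $\mathcal P$ contains $\beta k$ tours of pairwise overlap at most $s$. We call these $\beta k$ tours the *benchmark*.

### 3.2 The Johnson radius

For $r\ge2$ define

$$B_r(s)=\min_{1\le j\le r-1}\left(\frac{(r-1)s}{2j}+\frac{j+1}{2r}\right),$$

with $j$ an integer. This is the piecewise linear function through the points $\big(\frac{j(j-1)}{r(r-1)},\frac jr\big)$, $j=1,\dots,r$.

With $z=j/(r-1)$, the $j$th term equals $\sqrt s+\frac{(\sqrt s-z)^2}{2z}+\frac{1-z}{2r}$. Hence $B_r(s)>\sqrt s$ for $s<1$, and for fixed $s\in(0,1)$,

$$B_r(s)=\sqrt s+\frac{1-\sqrt s+o(1)}{2r}.\tag{2}$$

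### 3.3 Rooks as tours

A *line in direction $j$* of $[Q]^m$ is obtained by fixing all coordinates except the $j$th. Each direction has $L=Q^{m-1}$ lines, and $\ell_j(y)$ denotes the one through $y$. A *placement* is a set of points no two of which share a line. For $X\subseteq[Q]^m$, let $\nu(X)$ be the largest size of a placement in $X$.

**Lemma 3.2 (Embedding).** *Fix $m\ge2$, a rational $s\in[0,1)$, and $c>1$. In time polynomial in $Q$ one can construct a Euclidean instance and distinct tours $\pi_y\in\Omega_c$, $y\in[Q]^m$, whose overlap is a non-increasing function of Hamming distance. It equals $B_m(s)$ at distance one and $s$ at distance two.*

The proof is in Appendix B.

## 4 Selection and Its Limit

### 4.1 What greedy achieves

The greedy rule starts with any tour. It then repeatedly adds a tour whose largest overlap with those already chosen is smallest.

**Proposition 4.1 (Greedy).** *The greedy rule achieves $B_{\beta+1}(s)$ at $(s,\beta)$. For rational $s\in[0,1)$ and $c>1$, some run of the rule attains this value.*

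*Proof.* Let $b=\sigma(\Pi)$ and $r=\beta+1$. The quantity minimized by the rule never decreases from step to step. So every pool tour has overlap at least $b$ with one of the first $k-1$ chosen tours. By pigeonhole, some chosen tour $\pi$ has overlap at least $b$ with $r$ benchmark tours.

Let $Z$ count how many of these contain a uniformly random edge of $\pi$. Then $\mathbb EZ\ge rb$ and $\mathbb E[Z(Z-1)]\le r(r-1)s$. For integers, $Z(Z-1)\ge2jZ-j(j+1)$. Taking expectations gives $b\le B_r(s)$.

For tightness, apply Lemma 3.2 with $m=r$ and take $k\ge r$. The pool consists of the centres $(2i,\dots,2i)$, $1\le i<k$, and all points obtained by lowering one coordinate of a centre by one. The latter form a placement of size $(k-1)r\ge\beta k$. The centres are mutually at the largest possible distance, so the rule may take them first. Its last point is then at distance one from a centre. ∎

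### 4.2 Gaining a logarithm

We use Shearer's theorem [24]: a triangle-free graph with $n'$ vertices and average degree at most $z\ge3$ has an independent set of size at least $n'(\ln z-1)/z$. Such a set can be found in polynomial time (see [12]).

**Lemma 4.2 (Rounding).** *Let a graph have rational vertex weights $x_v\in[0,1]$ of total $W$. Weight each edge and triangle by the product of its vertex weights. Suppose the edges weigh at most $\Delta W/2$ in total and the triangles at most $a\Delta W$, for an integer $\Delta\ge\Delta_0(a)$. Then an independent set of size at least $W\ln\Delta/(25\Delta)$ can be found in polynomial time.*

*Proof.* Put $z=\lceil\Delta^{1/3}\rceil$ and $p=z/\Delta$. Keep each vertex independently with probability $px_v$. If $n',e',t'$ count the surviving vertices, edges and triangles, then

$$\mathbb E[n'-e'/z-t']\ge pW\left(\tfrac12-az^2/\Delta\right)\ge pW/4.$$

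The method of conditional expectations finds an outcome with at least this value.

Delete a vertex from each triangle. At least $pW/4+e'/z$ vertices remain, so the average degree is at most $2z$. Shearer's theorem gives an independent set of size at least $W(\ln(2z)-1)/(8\Delta)$, which suffices for large $\Delta$. ∎

**Theorem 4.3 (Upper bound).** *For every rational $s\in(0,1)$ and $\beta\ge\beta_0(s)$, a polynomial-time rule achieves $\sqrt{s+26/(\beta\ln\beta)}$ at $(s,\beta)$.*

*Proof.* View a tour as the unit vector $\mathbf 1_{E_\pi}/\sqrt n$, so that overlaps are inner products. Suppose $r\ge1$ benchmark tours have inner product at least $b>\sqrt s$ with one unit vector. Cauchy–Schwarz applied to their sum gives $r^2b^2\le r+r^2s$, so

$$r\le1/(b^2-s).\tag{3}$$

Put $\Delta=\lfloor\beta\ln\beta/25\rfloor$ and $\tau=(1+s)/2$. Join two pool tours if their overlap exceeds $\sqrt{s+1/\Delta}$, and let $\Gamma(\pi)$ be the closed neighbourhood of $\pi$. By linear programming, find $x\in[0,1]^{\mathcal P}$ of total $\beta k$ such that:

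1. $x(\Gamma(\pi))\le\Delta$ for every $\pi$;
2. $x(\{\pi':\sigma(\pi,\pi')>\tau\})\le a_1:=1/(\tau^2-s)$ for every $\pi$;
3. $x(\Gamma(\pi)\cap\Gamma(\pi'))\le a_2:=\frac{1+\tau}{s(1-\tau)}$ whenever $\sigma(\pi,\pi')\le\tau$.

The indicator of the benchmark is feasible by (3). For the third constraint, use the unit vector in direction $\pi+\pi'$ and $b^2=2s/(1+\tau)$.

The edges weigh at most $\Delta\beta k/2$. To bound the triangles, split the neighbours of $\pi$ according to whether their overlap with $\pi$ exceeds $\tau$. This gives

$$\sum_{\pi'\in\Gamma(\pi)}x_{\pi'}\,x(\Gamma(\pi)\cap\Gamma(\pi'))\le(a_1+a_2)\Delta.$$

So Lemma 4.2 applies with $a=a_1+a_2$. For large $\beta$ we have $\Delta\ge\beta$, and the lemma returns at least $k$ pairwise non-adjacent tours. ∎

### 4.3 A matching lower bound

**Theorem 4.4 (Rook placement).** *There is an absolute constant $C_0$ such that, for every sufficiently large fixed $m$, it is NP-hard under randomized reductions to distinguish, given $X\subseteq[Q]^m$, between*

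$$\nu(X)\ge\left(1-\frac1m\right)L\qquad\text{and}\qquad\nu(X)<C_0\frac{\ln m}{m}L.$$

*Conversely, a largest placement can be approximated within $O(m/\log m)$ in polynomial time.*

Section 5 proves the hardness.

The approximation holds more generally for choosing, from a family of $m$-sets, as many as possible with no two sharing $m-1$ elements. This is matching on an $(m-1)$-blown-up hypergraph, and rook placement is the case $y\mapsto\{(j,y_j):j\le m\}$. Maximize total weight, allowing weight at most one on the sets containing any given $(m-1)$-set and on the sets inside any given $(m+1)$-set. Every neighbourhood then weighs at most $m$. A common neighbour of two adjacent sets contains their intersection or lies in their union, so their common neighbours weigh at most two. Now apply Lemma 4.2 with $\Delta=m$ and $a=2$.

**Theorem 4.5 (Lower bound).** *There is an absolute constant $C$ with the following property. Fix $\beta\ge2$, a rational $s\in(0,1)$ and $c>1$, and put $m=\lceil C\beta\ln\beta\rceil$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time rule achieves any $b<B_m(s)$ at $(s,\beta)$ with probability $2/3$, even on Euclidean instances.*

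*Proof.* Choose $C$ so that $m$ is large enough for Theorem 4.4 and $m/\ln m\ge4C_0\beta$. Given $X$, take the pool $\{\pi_y:y\in X\}$ and $k=\lceil C_0L\ln m/m\rceil$. For large $Q$ we have $\beta k\le L/2$.

In the first case of Theorem 4.4, the pool contains $\beta k$ tours of overlap at most $s$. In the second, any $k$ tours include two of overlap $B_m(s)$. Running the rule and checking its output distinguishes the cases. ∎

By (2), Theorems 4.3 and 4.5 show that, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the best overlap achievable in polynomial time is

$$\sqrt s+\Theta\!\left(\frac1{\beta\log\beta}\right).$$

**Corollary 4.6 (The guarantees of [18]).** *Fix $c>1$.*

1. *For fixed $\beta\ge1$ and $\varepsilon>0$, no polynomial-time rule guarantees $D(\Pi)\ge(\frac12+\varepsilon)D^*_{\beta k}(\mathcal P)$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*
2. *Fix a rational $J^*\in[1/5,1)$. Given a pool containing $k$ tours of pairwise Jaccard index at most $J^*$, it is NP-hard to find $k$ tours with $J(\Pi)<(1+3J^*)/(3+J^*)$.*

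*Proof.* For the first claim we may assume $\beta\ge2$. By (1), the Jaccard distances at overlaps $\sqrt s$ and $s$ have ratio $\frac{2-s}{(2-\sqrt s)(1+\sqrt s)}$, which tends to $1/2$ as $s\to1$. Such a rule would therefore achieve $\sqrt s<B_m(s)$ for some rational $s$.

For the second, completing a partial Latin square of order $Q$ is NP-complete [5]. Let $X\subseteq[Q]^3$ contain $(i,j,z)$ whenever cell $(i,j)$ is empty or holds $z$. The completions are exactly the placements of size $k=Q^2$. Apply Lemma 3.2 with $m=3$ and $s=2J^*/(1+J^*)\ge1/3$. Then $B_3(s)=(1+s)/2$, which corresponds to the stated Jaccard index. ∎

## 5 The Hard Instances

We encode each locally valid assignment of a constraint problem by a large random placement. The placements belonging to a global solution fit together. If no good solution exists, we show that a prescribed set of $\gamma L$ of the random points is a placement with probability roughly $e^{-\Omega(m\gamma^2L)}$. There are only $e^{O(\gamma L\log m)}$ such sets, which forces $\gamma=O(\log m/m)$. The difficulty is that the points of a nearly full placement are far from independent.

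From here on $m$ is fixed, and constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on it. The constants $\kappa,C_0,C_1$ are absolute.

### 5.1 Construction

**Theorem 5.1 (Label Cover [2, 3, 22], in the regular form of [6]).** *There is a constant $\kappa$ such that for every $\varepsilon\in(0,1/2)$ the following is NP-hard, for an alphabet $\Sigma$ of size at most $\varepsilon^{-\kappa}$. Given a biregular bipartite graph with a constraint $\Phi_e\subseteq\Sigma^2$ on each edge, distinguish instances where some assignment satisfies all edges from those where none satisfies more than an $\varepsilon$ fraction.*

Take $\varepsilon=m^{-3}$ and $q=|\Sigma|\le m^{3\kappa}$. Call the vertices *variables*, and let $h$ be the number of edges. By taking disjoint copies we may assume $h$ is large. All limits are as $h\to\infty$. Set

$$Q=h^{20m},\qquad N=L/h,\qquad R=Q/h^{m-1},\qquad\delta=Q^{-1/10}=h^{-2m}.$$

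A *type* $v$ is an edge together with a pair of values satisfying it. We write $v(x)$ for its value at the endpoint $x$. Fix a linear order on the set $V$ of types, and note that $|V|\le q^2h$.

**Labels.** Odd directions belong to one side of the bipartite graph and even directions to the other. Each line $\ell$ independently receives a *label* $\lambda_\ell$ as follows.

1. Choose a uniformly random variable $x$ on its side.
2. For each $\alpha\in\Sigma$, independently choose a uniformly random edge $e_\alpha$ at $x$.
3. For each $\alpha$, *admit* all types on $e_\alpha$ with value $\alpha$ at $x$.

We write $v\in\lambda_\ell$ if $v$ is admitted. A line admits at most $q^2$ types. By biregularity, it admits each type with probability exactly $1/h$.

**Pieces.** A *piece* is a pair $(v,y)\in V\times[Q]^m$. It is *admitted* if all $m$ lines through $y$ admit $v$. Let $P$ be the set of admitted pieces.

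For each type $v$, form a hypergraph $H_v$. Its vertices are the lines admitting $v$. Each admitted piece $(v,y)$ gives the edge consisting of the lines through $y$. This hypergraph is $m$-partite, and it is *linear*, meaning that two edges share at most one vertex.

The lines crossing a given line at different points are distinct. So part sizes are binomial with mean $N$, and degrees are binomial with mean $R$. By Chernoff bounds, with probability $1-o(1)$ all parts of all $H_v$ have size $(1\pm\delta)N$ and all degrees are $(1\pm\delta)R$.

**Lemma 5.2 (Random matchings).** *For every $\zeta>0$ there is $\eta\in(0,\zeta)$ such that the following holds for large $h$. Let $H$ be a linear $m$-partite $m$-uniform hypergraph with these part sizes and degrees. In expected polynomial time one can sample a matching $M$ of size $K=\lceil(1-\eta)N\rceil$ such that every $w:E(H)\to[1,6^m]$ satisfies*

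$$\mathbb E\prod_{e\in M}w(e)\le\exp\Big(\frac1R\sum_{e\in E(H)}(w(e)-1)+\zeta N\Big).$$

The proof is in Appendix A.

Take $\zeta=1/(q^2m)$. Given the labels, independently sample such a matching $M_v$ in each $H_v$. Regard $M=\bigcup_vM_v$ as a list of at most $q^2L$ pieces, indexed by $V\times[K]$. The reduction outputs the set $X$ of their positions. It may abort if the size and degree estimates fail or the sampling takes too long, which has probability $o(1)$.

**Completeness.** A satisfying assignment selects $h$ types, one per edge. No line admits two of them, because they would have the same value at its variable and hence the same edge. Their matchings therefore form a placement of size $hK\ge(1-1/m)L$.

For the rest of the section, assume that no assignment satisfies more than $h/m^3$ edges.

### 5.2 A single line

Fix a direction and let $\lambda$ be a random label for it. A *strategy* is a function $f(\lambda,v)\ge0$, defined for $v\in\lambda$, with $\sum_{v\in\lambda}f(\lambda,v)\le1$. It describes the probability that a piece of type $v$ occupies a line with label $\lambda$.

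Write $f_{<v}(\lambda)=\sum_{u\in\lambda,\,u<v}f(\lambda,u)$, and let $\mathbb E_v$ denote expectation conditioned on $v\in\lambda$. For an assignment $\omega$ to the side of this direction, a type $v$ *agrees* with $\omega$ if $v(x)=\omega(x)$ at its endpoint $x$ on that side.

**Lemma 5.3 (Scoring a strategy).** *Every strategy $f$ has an assignment $\omega$ and a score $t(\lambda,v)\in[1/2,5]$ such that*

$$\mathbb E_v\big[t(\lambda,v)(1-f_{<v}(\lambda))\big]\le1\quad\text{for all }v,\tag{4}$$

$$\mathbb E\sum_{v\in\lambda}f(\lambda,v)\ln t(\lambda,v)\ge\frac{\theta^2}{128},\tag{5}$$

*where $\theta=\mathbb E\sum_{v\in\lambda}f(\lambda,v)\,\mathbf 1[v\text{ disagrees with }\omega]$.*

*Proof.* Put $\bar f_v=\mathbb E_vf(\lambda,v)$. Let $I(\lambda,v)$ indicate that $f(\lambda,v)<\bar f_v/2$, and put $b_v=\mathbb E_vI(\lambda,v)$. Define

$$t(\lambda,v)=2^{-I(\lambda,v)}\exp\big(f_{<v}(\lambda)+b_v/2\big).$$

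Since $(1-z)e^z\le1$, the left side of (4) is at most $(1-b_v/2)e^{b_v/2}\le1$.

We have $\mathbb E_v[fI]\le\bar f_vb_v/2$ and $(1-\ln2)/2>1/8$. So the left side of (5) is at least

$$\mathbb E\Big[\sum_{\substack{u,v\in\lambda\\u<v}}f(\lambda,u)f(\lambda,v)+\frac18\sum_{v\in\lambda}\bar f_vI(\lambda,v)\Big].\tag{6}$$

Condition on the variable $x$ of the label. Let $Y^\alpha$ be the sum of $\bar f_v$ over admitted types with $v(x)=\alpha$, and let $w_\alpha=\mathbb E[Y^\alpha\mid x]$. The $Y^\alpha$ are independent. They are at most one, because types with the same edge and the same value at $x$ are admitted on the same event.

The number $w_\alpha$ is also the conditional expectation of the sum of $f(\lambda,v)$ over these types. Hence $\sum_\alpha w_\alpha\le1$. Let $\omega(x)$ be the first value maximizing $w_\alpha$, and put $\theta_x=\sum_{\alpha\ne\omega(x)}w_\alpha$. Then $\theta=\mathbb E\theta_x$ and $\sum_{\alpha\ne\alpha'}w_\alpha w_{\alpha'}\ge\theta_x^2$. Averaging over random bipartitions gives a bipartition $\Sigma=\Sigma_1\cup\Sigma_2$ with $w(\Sigma_1)w(\Sigma_2)\ge\theta_x^2/4$.

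Put $Y_i=\sum_{\alpha\in\Sigma_i}Y^\alpha$, and let $Z_i$ be the part of this sum contributed by types with $I=1$. The bracket in (6) is at least

$$\tfrac14(Y_1-Z_1)(Y_2-Z_2)+\tfrac18(Z_1+Z_2)\ge\tfrac18\min(Y_1,1)\min(Y_2,1).$$

Here we used that $\min(a,1)\min(b,1)$ is at most $ab$ and is 1-Lipschitz in each non-negative argument.

Given $x$, we have $\mathbb EY_i^2\le\mathbb EY_i+(\mathbb EY_i)^2\le2w(\Sigma_i)$. Since $\min(Y,1)\ge Y-Y^2/4$, it follows that $\mathbb E\min(Y_i,1)\ge w(\Sigma_i)/2$. By independence, (6) is at least $\mathbb E\theta_x^2/128\ge\theta^2/128$. ∎

### 5.3 Describing a placement by strategies

A *model* $F=(f_\ell)$ gives a strategy to every line. Lemma 5.3 then supplies $\omega_\ell$, $t_\ell$ and $\theta_\ell$.

Identify the lines of one direction with $[Q]^{m-1}$. A *cylinder intersection* $\chi$ on them is a product of $m-1$ Boolean functions, each ignoring a different coordinate. There are at most $2^{mL/Q}$ cylinder intersections.

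A *probe* of $F$ is a function $\phi(\ell,\lambda,u)$, defined for $u\in\lambda$, that vanishes outside one direction. In that direction it has one of the forms

$$\ln t_\ell(\lambda,u),\qquad\mathbf 1[u\text{ disagrees with }\omega_\ell],\qquad\chi(\ell)\,\mathbf 1[v\in\lambda,\ u<v]\,t_\ell(\lambda,v),$$

where $v$ is a fixed type and $\chi$ a fixed cylinder intersection. Always $|\phi|\le5$.

Let $S\subseteq P$ have at most one piece on each line. Let $\xi(\ell,u)$ indicate that $S$ has a piece of type $u$ on $\ell$. Define

$$\langle S,\phi\rangle=\sum_\ell\sum_{u\in\lambda_\ell}\xi(\ell,u)\,\phi(\ell,\lambda_\ell,u).$$

Define $\langle F,\phi\rangle$ in the same way, with $f_\ell(\lambda_\ell,u)$ in place of $\xi(\ell,u)$. The model *fits* $S$ if $|\langle S,\phi\rangle-\langle F,\phi\rangle|\le\delta L$ for all its probes.

**Lemma 5.4 (Few models suffice).** *There is a family $\mathcal F$ of at most $\exp(O(LQ^{-4/5}))$ models, independent of the labels, such that for every labelling each such $S$ is fitted by a member of $\mathcal F$.*

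*Proof.* Start with the zero model. If a probe $\phi$ fails, add $\pm\frac{\delta}{25q^2}\phi(\ell,\lambda,\cdot)$ to every $f_\ell(\lambda,\cdot)$, using the sign of $\langle S,\phi\rangle-\langle F,\phi\rangle$. Then project onto the convex set of non-negative vectors with sum at most one. This update is made for all possible labels $\lambda$.

The potential $\sum_\ell\|\xi(\ell,\cdot)-f_\ell(\lambda_\ell,\cdot)\|_2^2$ starts at no more than $mL$. Projection does not increase it, so each step lowers it by at least

$$2\frac{\delta}{25q^2}\,\delta L-\Big(\frac{\delta}{25q^2}\Big)^225q^2L=\frac{\delta^2L}{25q^2}.$$

The process thus stops within $25mq^2\delta^{-2}=O(Q^{1/5})$ steps.

A step is specified by its sign, direction and form, and possibly $v$ and $\chi$. This leaves $\exp(O(L/Q))$ choices per step. Let $\mathcal F$ contain the outcomes of all specification sequences of at most this length. ∎

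Call a piece $(v,y)$ *consistent* for $F$ if $v$ agrees with $\omega_{\ell_j(y)}$ for some odd $j$ and also for some even $j$.

**Lemma 5.5 (Typical labels).** *With probability $1-o(1)$, the following hold for every $F\in\mathcal F$. Expectations are over the labels, with $F$ fixed.*

1. *For each probe, $\langle F,\phi\rangle$ is within $\delta L$ of its expectation.*
2. *For each direction, $v$ and $\chi$, the sum $\sum_\ell\chi(\ell)\mathbf 1[v\in\lambda_\ell]t_\ell(\lambda_\ell,v)$ over that direction is within $\delta L$ of its expectation.*
3. *At most $2LR/m$ admitted pieces are consistent.*

*Proof.* The first two quantities are sums of $L$ independent bounded terms. By Hoeffding's inequality each estimate fails with probability $\exp(-\Omega(LQ^{-1/5}))$.

For the third, fix $y$, an odd direction and an even direction. Their two assignments satisfy at most $h/m^3$ edges, so at most that many types agree with both. Each piece is admitted with probability $h^{-m}$. The expected count is therefore at most $Q^m(h/m)h^{-m}=LR/m$. One label changes the count by at most $|V|Q$. By the bounded-difference inequality, the estimate fails with probability $\exp(-\Omega(LQ^{-1/10}))$.

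There are $\exp(O(LQ^{-4/5}))$ estimates in all, so a union bound applies. ∎

### 5.4 Soundness

Fix labels satisfying Lemma 5.5 and the size and degree estimates. Put $k_0=\lceil C_0L\ln m/m\rceil$, where $C_0\ge12$ is chosen below. We may assume $|M|\ge k_0$.

**Step 1: two inequalities for the matchings.** Fix $F\in\mathcal F$ and a set $A\subseteq V\times[K]$ of $k_0$ indices. Let $M_A$ be the pieces with these indices. Define

$$g_v(\ell)=\mathbf 1[v\in\lambda_\ell]\;t_\ell(\lambda_\ell,v)\;\mathbf 1[\ell\text{ contains no piece of }M_A\text{ of type}<v],$$

$$w(v,y)=1+\frac1{q^2m}\prod_{j=1}^mg_v(\ell_j(y)).$$

The weights of type $v$ lie in $[1,6^m]$ and are determined by the matchings of earlier types. Apply Lemma 5.2 to the types in order. Since $\zeta N|V|\le L/m$,

$$\mathbb E\exp\Big(\sum_{p\in M}\ln w(p)-\frac1R\sum_{p\in P}(w(p)-1)\Big)\le e^{L/m}.$$

There are at most $(eq^2L/k_0)^{k_0}\le(eq^2m)^{k_0}$ choices of $A$, and $e^{o(L)}$ choices of $F$. By Markov's inequality, with probability $1-o(1)$ all choices satisfy

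$$\sum_{p\in M}\ln w(p)\le\frac1R\sum_{p\in P}(w(p)-1)+\frac{2L}m+k_0\ln(eq^2m).\tag{7}$$

Repeat the argument with weight two on consistent pieces and weight one elsewhere. No index set is involved now. By part 3 of Lemma 5.5, with probability $1-o(1)$ every $F\in\mathcal F$ satisfies

$$\#\{p\in M:p\text{ is consistent}\}\le\frac{4L}{m\ln2}\le\frac{k_0}2.\tag{8}$$

Assume (7) and (8), and suppose that $\nu(X)\ge k_0$. Then some $S=M_A$ has at most one piece on each line. Let $F\in\mathcal F$ fit $S$. For every probe, $\langle S,\phi\rangle$ is within $2\delta L$ of the expectation in part 1 of Lemma 5.5. We bound from both sides the total score

$$G=\sum_{(v,y)\in S}\sum_{j=1}^m\ln t_{\ell_j(y)}(\lambda_{\ell_j(y)},v).$$

**Step 2: the score is small.** Fix $v$. Combine the third form of probe, part 2 of Lemma 5.5, and (4). For each direction and each cylinder intersection they give

$$\frac1L\sum_\ell\chi(\ell)\Big(g_v(\ell)-\frac1h\Big)\le3\delta.\tag{9}$$

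The same holds when the factors of $\chi$ take values in $[0,1]$, as we see by thresholding each factor at an independent uniform level. Now write

$$\prod_jg_v(\ell_j(y))-h^{-m}=\sum_jh^{-(j-1)}\Big(g_v(\ell_j(y))-\frac1h\Big)\prod_{i>j}g_v(\ell_i(y)).$$

In the $j$th term, fix $y_j$. The factor $g_v(\ell_i(y))/5$ lies in $[0,1]$ and ignores coordinate $i$, so (9) applies. Averaging over uniform $y$ gives

$$\mathbb E_y\prod_jg_v(\ell_j(y))\le h^{-m}+3m5^m\delta\le2h^{-m}.$$

Summing over types yields $\frac1R\sum_{p\in P}(w(p)-1)\le2L/m$.

No piece of $S$ shares a line with another. So $g_v$ equals the score on every line through a piece of $S$ of type $v$. Since $w\ge1$, it follows that $\sum_{p\in M}\ln w(p)\ge G-k_0\ln(q^2m)$. By (7),

$$G\le2k_0\ln(eq^2m)+\frac{4L}m\le C_1k_0\ln m,\qquad C_1=12\kappa+8.\tag{10}$$

**Step 3: the score is large.** By (8), at least half the pieces of $S$ are not consistent. Each of these disagrees on all its odd lines or on all its even lines, hence on at least $m/3$ lines. The second form of probe gives

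$$\sum_\ell\theta_\ell\ge\frac{mk_0}6-2m\delta L\ge\frac{mk_0}7.$$

Now use the first form of probe, (5), and Cauchy–Schwarz over the $mL$ lines:

$$G\ge\frac1{128}\sum_\ell\theta_\ell^2-2m\delta L\ge\frac{mk_0^2}{6272L}-o(L)\ge\frac{C_0}{6272}k_0\ln m-o(L).$$

For $C_0>6272C_1$ this contradicts (10). Thus $\nu(X)<k_0$ with probability $1-o(1)$, which proves Theorem 4.4. ∎

## 6 Conclusion

For fixed rational $s\in(0,1)$ and large $\beta$, greedy selection exceeds overlap $\sqrt s$ by $\Theta(1/\beta)$ in the worst case. The best polynomial-time rule exceeds it by $\Theta(1/(\beta\log\beta))$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The gain is asymptotic, and we have not optimized the constants.

The exact threshold for $\beta=1$ and $J^*<1/5$ remains open. Our lower bounds also do not address algorithms that may construct tours outside the given pool.

## References

1. M. Ajtai, J. Komlós, E. Szemerédi. A note on Ramsey numbers. *JCTA*, 1980.
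2. S. Arora, C. Lund, R. Motwani, M. Sudan, M. Szegedy. Proof verification and the hardness of approximation problems. *JACM*, 1998.
3. S. Arora, S. Safra. Probabilistic checking of proofs. *JACM*, 1998.
4. P. Bennett, T. Bohman. A natural barrier in random greedy hypergraph matching. *Combin. Probab. Comput.*, 2019.
5. C. Colbourn. The complexity of completing partial Latin squares. *Discrete Appl. Math.*, 1984.
6. U. Feige. A threshold of ln n for approximating set cover. *JACM*, 1998.
7. D. Freedman. On tail probabilities for martingales. *Ann. Probab.*, 1975.
8. N. Wormald. The differential equation method for random graph processes and greedy algorithms. In *Lectures on Approximation and Randomized Algorithms*, 1999.
9. A. Frieze, R. Kannan. Quick approximation to matrices and applications. *Combinatorica*, 1999.
10. V. Guruswami, S. Sandeep. Approximate hypergraph vertex cover and generalized Tuza's conjecture. arXiv:2008.07344.
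11. I. Hajirasouliha, H. Jowhari, R. Kumar, R. Sundaram. On completing Latin squares. *STACS*, 2007.
12. M. Halldórsson, J. Radhakrishnan. Improved approximations of independent sets in bounded-degree graphs via subgraph removal. *Nordic J. Comput.*, 1994.
13. E. Hazan, S. Safra, O. Schwartz. On the complexity of approximating k-set packing. *Comput. Complexity*, 2006.
14. S. Johnson. A new upper bound for error-correcting codes. *IRE Trans. Inform. Theory*, 1962.
15. M. Kwan. Almost all Steiner triple systems have perfect matchings. *Proc. LMS*, 2020.
16. E. Lee, O. Svensson, T. Thiery. Asymptotically optimal hardness for k-set packing and k-matroid intersection. arXiv:2409.17831.
17. N. Linial, Z. Luria. An upper bound on the number of high-dimensional permutations. *Combinatorica*, 2014.
18. S.-Y. Lo, C.-K. Wang, K.-L. Chen, H.-T. Yang. The optimal sampler for diverse TSP solutions: characterization, limits, and learning. arXiv:2610.28994.
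19. Z. Luria. New bounds on the number of n-queens configurations. arXiv:1705.05225.
20. J. Radhakrishnan. An entropy proof of Bregman's theorem. *JCTA*, 1997.
21. S. Ravi, D. Rosenkrantz, G. Tayi. Heuristic and special case algorithms for dispersion problems. *Oper. Res.*, 1994.
22. R. Raz. A parallel repetition theorem. *SIAM J. Comput.*, 1998.
23. Settling the approximability of k-set packing, k-dimensional matching, and k-matroid intersection. arXiv:2612.07662.
24. J. Shearer. A note on the independence number of triangle-free graphs. *Discrete Math.*, 1983.
25. J. Spencer. Asymptotic packing via a branching process. *Random Structures Algorithms*, 1995.
26. L. Trevisan, M. Tulsiani, S. Vadhan. Regularity, boosting, and efficiently simulating every high-entropy distribution. *CCC*, 2009.

## Appendix A. Random matchings

We prove Lemma 5.2. Let $\eta<1/2$, and allow hidden constants to depend on $\eta$.

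**The sampler.** Put $p_i=1-i/N$. For $i=0,\dots,K-1$, choose a uniformly random *available* edge, meaning one disjoint from the earlier choices. Restart if at some step fewer than $(1-\eta)NRp_i^m$ edges are available.

**A run succeeds with probability $1-o(1)$.** We use the differential equation method [8] on a run without restarts. Let $d_i(x)$ count the available edges through an uncovered vertex $x$ after $i$ steps. Put $\varepsilon_i=\max_x|d_i(x)/R-p_i^{m-1}|$. Let $T$ be the first time that $\varepsilon_i>\sqrt\delta$, or $K$ if that is earlier.

For $i<T$ we have $p_i>\eta$. Summing degrees over one part shows that the number of available edges is

$$a_i=NR\big(p_i^m+O(\varepsilon_i+\delta)\big).$$

If $i<T$ and $x$ is uncovered after step $i+1$, put $Z_i(x)=d_i(x)-d_{i+1}(x)$. Otherwise put $Z_i(x)=0$. Linearity gives $0\le Z_i(x)\le m$. For $i<T$ and currently uncovered $x$, it also gives

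$$\mathbb E[Z_i(x)\mid\text{past}]=\frac1{a_i}\sum_{\substack{e\ni x\\\text{available}}}\ \sum_{z\in e\setminus\{x\}}(d_i(z)-1)=\frac RN\big((m-1)p_i^{m-2}+O(\varepsilon_i+\delta)\big).$$

The conditional variances of the $Z_i(x)$ therefore sum to $O(R)$. By Freedman's inequality [7], all centred partial sums are at most $\delta R$ in absolute value, except with probability $e^{-\Omega(\delta^2R)}$. Take a union bound over $x$.

Since $\frac1N\sum_{l<i}(m-1)p_l^{m-2}=1-p_i^{m-1}+O(1/N)$, we obtain

$$\varepsilon_i\le O(\delta)+O(1/N)\sum_{l<i}\varepsilon_l\qquad(i\le T).$$

The discrete Grönwall inequality gives $\varepsilon_i=O(\delta)$. Hence $T=K$ and the run succeeds.

**No matching is too likely.** A given matching is output with probability at most $2K!\prod_{i<K}((1-\eta)NRp_i^m)^{-1}$. We have $\prod_{i<K}p_i\ge N!/N^N\ge e^{-N}$. By Stirling's formula, the logarithm of this probability is at most

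$$-K\ln R+(m-1)K+(m+2)\eta N+o(N).\tag{11}$$

**Counting weighted matchings.** There are at most $(e/\eta)^{2m\eta N}$ choices for the set of covered vertices. Fix one that occurs. Let $\mathcal Z$ be the sum of $\prod_{e\in M}w(e)$ over the perfect matchings of the induced hypergraph, and draw $M$ with probability proportional to its weight. Writing $\mathrm H$ for entropy,

$$\ln\mathcal Z=\mathrm H(M)+\mathbb E\sum_{e\in M}\ln w(e).$$

Give the $K$ vertices of the first part independent uniform times in $[0,1]$. Reveal their matching edges in decreasing order of time. Let $W_x$ be the total weight of the edges through $x$ that avoid all edges revealed before $x$. The chain rule and Gibbs' inequality give $\ln\mathcal Z\le\sum_x\mathbb E\ln W_x$.

Condition on $M$ and on the time $z$ of $x$. Consider an edge through $x$ that is not in $M$. By linearity, its other vertices lie in $m-1$ distinct matching edges, none containing $x$. So it contributes to $W_x$ with probability $z^{m-1}$. Put $A_x=(1+\delta)R+\sum_{e\ni x}(w(e)-1)$. By Jensen's inequality,

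$$\mathbb E\ln W_x\le\int_0^1\ln(6^m+A_xz^{m-1})\,dz\le\ln A_x+\int_0^1\ln(6^m/R+z^{m-1})\,dz.$$

The last integral is $-(m-1)+o(1)$. Also $\ln A_x\le\ln R+\delta+\frac1R\sum_{e\ni x}(w(e)-1)$. Therefore

$$\ln\mathcal Z\le K\ln R-(m-1)K+\frac1R\sum_e(w(e)-1)+o(N).\tag{12}$$

Add (11), (12) and the logarithm of the number of covered sets. This bounds $\ln\mathbb E\prod_{e\in M}w(e)$, for the sampler's output, by

$$\frac1R\sum_e(w(e)-1)+\big((m+2)\eta+2m\eta\ln(e/\eta)+o(1)\big)N.$$

Choosing $\eta$ small enough proves the lemma. ∎

## Appendix B. The Euclidean instance

We prove Lemma 3.2.

**From points to words.** Choose $j\in\{1,\dots,m-1\}$ with $j(j-1)\le m(m-1)s\le j(j+1)$. Form a list $T_0,\dots,T_{g-1}$ of subsets of $[m]$, with $g\ge3$, in which all $j$-subsets occur equally often and all $(j+1)$-subsets occur equally often. Since $s$ is rational, the two multiplicities can be chosen so that each pair of coordinates lies in a fraction $s$ of the sets. By the interpolation description of $B_m$, each single coordinate then lies in a fraction $B_m(s)<1$ of them.

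The $i$th symbol of a point $y$ is its restriction to $[m]\setminus T_i$. Two points have the same $i$th symbol exactly when $T_i$ contains every coordinate where they differ. So the fraction of equal symbols depends on Hamming distance as required.

**From words to tours.** Take a prime $p$ with $2Q^m<p\le4Q^m$. For each $i$, encode the possible $i$th symbols by distinct numbers in $\{1,\dots,(p-1)/2\}$. The cities are the $n=gp$ pairs in $\mathbb Z_g\times\mathbb Z_p$. If the $i$th symbol of $y$ has code $a$, the tour $\pi_y$ follows the path

$$(i,0),\ (i,a),\ (i,2a),\ \dots,\ (i,(p-1)a),\ (i+1,0).$$

This path has $p$ edges. Its inner edges have difference $\pm a$, and its last edge leaves from $(i,-a)$. Different codes therefore give edge-disjoint paths. The overlap of two tours is thus exactly their fraction of equal symbols.

**Costs.** Place city $(i,z)$ on a line at $i+z\varepsilon/p$, for a positive rational $\varepsilon<\min(1,c-1)/n$. Every tour costs at least $2(g-1)$. Every $\pi_y$ costs at most $2(g-1)+n\varepsilon$. Hence $\pi_y\in\Omega_c$. ∎
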